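# Exact Quantized Averaging at Nearly the Speed of Flooding over Known Digraphs with Independent Random Processing Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rikos et al. minimize a sum of scalar quadratic costs over an $n$-node digraph of diameter $D$ whose nodes have random processing delays of at most $B$ steps. Their asynchronous algorithm cannot stop before step $DB$. We study how much of this wait is necessary when delays are stationary and independent across nodes, successive jobs may overlap, and the digraph and delay laws are known. The benchmark is $T$, the largest expected time to flood one message from one node to another. No error-free algorithm has a smaller expected completion time.

For integer data of polynomial magnitude, we construct, on every strongly connected digraph, an algorithm with $O(\log^3 n)$-bit messages. With high probability it delivers the exact optimum to a chosen node within $(1+\varepsilon)T+O(\varepsilon^{-1}B\log^2 n)$ steps, and to all nodes within twice that time. With $n^{\kappa}$-bit messages, for fixed $0<\kappa<1$, the additive term becomes $O(\varepsilon^{-1}B\log n)$.

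We also prove that a term of order $B\log n$ is necessary. On certain digraphs, with each node's delay drawn once, $T=O(B+\log n)$, yet every algorithm with messages of at most $n^{1-\kappa}/B$ bits needs $\Omega(B\log n)$ steps. For delays redrawn at every step, the lower bound is $\Omega(B\log n/\log\log n)$.

## I. Introduction

Balancing the load of a data center and combining locally trained models both require a weighted average of numbers held by many machines. At any moment some machines are slow, and it is not known in advance which. Rikos, Grammenos, Kalyvianaki, Hadjicostis, Charalambous and Johansson [1] model this by giving each node a random processing time of at most $B$ steps. Their asynchronous algorithm passes integer tokens through a digraph and tests for termination every $DB$ steps. Later work treats processing delays in open networks [2].

A wait of $DB$ steps charges the worst delay at every hop. A maximum can often be computed much sooner, because it can be sent along all routes at once and the first copy to arrive suffices (see [3] for max-consensus over unreliable links). A sum is harder, since copies that take different routes may be counted twice.

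Each standard remedy has a cost. A fixed spanning tree must wait for its slow nodes. Flooding all values separately takes messages of $n$ words. Duplicate-insensitive sketches [4], [5] are approximate, and their size grows polynomially with the accuracy. Known lower bounds also point to a conflict between exactness and redundant routes. Kuhn and Oshman [6] prove polynomial time bounds for counting in unknown directed broadcast networks of diameter two. Chen, Yu, Zhao and Gibbons [7] show that adversarial crashes can increase the communication needed for a sum exponentially.

We show that under independent random delays this conflict costs only a small additive term at the collecting node.

**Main Contributions.** Under Assumptions 1–3 below, we prove the following.

- On every digraph, the exact optimum reaches a chosen node in $1+\varepsilon$ times the expected flooding time to that node, plus $O(\varepsilon^{-1}B\log^2 n)$ steps, with high probability. For data of polynomial magnitude, messages have polylogarithmic length (Theorem 1).
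- An additive term of order $B\log n$ is unavoidable in the worst case, even with messages of $n^{1-\kappa}/B$ bits (Theorem 2). This matches Theorem 1 for polynomial message lengths in that range.
- Passage times with independent bounded weights concentrate on every digraph, with no dependence on the number of hops (Lemma 1). This is the main tool for Theorem 1.

Several ingredients come from earlier work. Merging in phases along routes of low congestion appears in [8], [9], and exponential prices are standard in routing [10]. The martingale approach to passage times is due to Kesten [11]. His bounds and Talagrand's [12] require control of the number of hops. Aldous [13] avoids this for exponential weights by using the monotonicity of the expected remaining time, and Lemma 1 adapts that idea to arbitrary bounded laws. Lemma 2 is an inequality of Simon–Lieb type [14], proved by the splitting method of van den Berg and Kesten [15]. The lower bound combines the double-counting obstacle of [6] with a conjugation in the style of Combes and Thomas [16].

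**Paper Organization.** Sections II and III give the model and the problem. Section IV presents the algorithm and the lower bounds. Section V gives applications, and Section VI concludes. The theorems are proved in the appendices.

## II. Notation and Preliminaries

**Network Preliminaries.** The network is a digraph with node set $V$, $n=|V|\ge2$, and diameter $D$. At each step $k=0,1,\dots$, node $v$ may form one message of at most $b$ bits for each out-neighbor, using everything delivered to it up to step $k$. These messages are delivered at step $k+\lambda_v[k]$, where $\lambda_v[k]\in\{1,\dots,B\}$. As in the update equations of [1, Algorithm 2], a job may start while earlier jobs are pending.

**Assumption 1.** The digraph is strongly connected.

**Assumption 2.** The sequences $(\lambda_v[k])_{k\ge0}$, $v\in V$, are independent of each other and of the data. Each sequence is stationary.

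Different nodes may have different laws. We call the delays *fresh* if each sequence is i.i.d., and *persistent* if each sequence is constant in $k$.

**Flooding.** In a *flood through* $R\subseteq V$, each node of $R$ broadcasts a message for $B$ consecutive steps, starting when it first holds it. If $v$ starts at step $k$, its out-neighbors first receive the message from it at step
$$k+X_v[k]:=\min_{j\ge k}\,(j+\lambda_v[j]).$$
Here $1\le X_v[k]\le B$. The right side is nondecreasing in $k$, so starting a flood earlier never makes it arrive later.

Let $X_v$, $v\in V$, be independent weights with the laws of the $X_v[0]$. A path is *charged* the weights of all its nodes except the last. Let $d_R(u,z)$ be the least charge of a path from $u$ to $z$ whose charged nodes lie in $R$. It is infinite if there is no such path. Write $\mu_R(u,z)=\mathbb E\,d_R(u,z)$ and $d=d_V$.

A flood through $R$, started from $u$ at a fixed step, reaches $z$ after a time distributed as $d_R(u,z)$. To see this, expose the flood in time order. When $v$ is first reached, its delay sequence has not been examined, so Assumption 2 gives its weight the required conditional law. Define
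$$T_r=\max_u\mathbb E\,d(u,r),\qquad T=\max_r T_r .$$
Then $D\le T\le DB$.

## III. Problem Formulation

Node $v$ holds integers $1\le\alpha_v\le U$ and $0\le\rho_v\le U$. Problem **P1** asks every node to output
$$x^*=\arg\min_x\sum_v\tfrac12\alpha_v(x-\rho_v)^2=\frac{\sum_v\alpha_v\rho_v}{\sum_v\alpha_v}$$
and then stop. Our algorithm returns this fraction exactly. Theorem 2 holds even if an error smaller than one quantization level is allowed, as in [1].

**Assumption 3.** The digraph, the node names and the delay laws are known in advance. The realized delays are not.

This is more prior knowledge than [1] requires. Our lower bounds hold despite it. They also allow shared randomness, and allow each node to know its own delay sequence.

## IV. Quantized Distributed Solution and Its Limits

### A. Asynchronous Quantized Distributed Solution

Fix a node $r$, a number $0<\varepsilon\le1$ and an integer $w\ge2$. Put $J=\lceil\log_w n\rceil$. The algorithm decides in advance where partial sums are added, and lets the delays decide how they get there.

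**Step 1. Planning.** Each $u\ne r$ is assigned a list of distinct nodes that starts at $u$ and ends at $r$. The list need not be a path. It is chosen so that flooding to any entry through the preceding entries loses little time on the way to $r$ (Lemma 2).

Let $A_1=V\setminus\{r\}$. In phase $j$, each $u\in A_j$ is assigned a *stop* $z_j(u)$ on its list. The entries before the stop form its *region* $R_j(u)$. The stops other than $r$ form $A_{j+1}$. They are chosen so that $|A_{j+1}|\le|A_j|/w$ and each node lies in few regions (Lemma 3).

**Step 2. Computing the Optimal Solution.** For each $u\in A_j$ there is an *item*, which consists of the label $(j,u)$ and two partial sums. It is flooded unchanged through $R_j(u)$, and is added to other items only at its stop.

**Step 3. Stopping.** Node $r$ knows which items to expect. When it has them all, it floods the answer.

> **Algorithm 1** (at node $v$)
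>
> 1. If $v\ne r$, create item $(1,v)$ with value $(\alpha_v\rho_v,\alpha_v)$ at step $0$.
> 2. On first holding an item $(j,u)$ with $v\in R_j(u)$, include it in $B$ consecutive broadcasts, starting at once.
> 3. If $v\in A_{j+1}$, create item $(j+1,v)$ as soon as all items $(j,u)$ with $z_j(u)=v$ are held. Its value is their sum.
> 4. If $v=r$, wait for all items whose stop is $r$. Add them to $(\alpha_r\rho_r,\alpha_r)$ to obtain the final pair.
> 5. On first holding the final pair, output its ratio, broadcast it for $B$ steps, and halt.

**Theorem 1.** *Under Assumptions 1–3, there is a plan for which Algorithm 1 solves P1 in every realization of the delays, with messages of $O(wJ\log n\log(nU))$ bits. For $0<\delta<1$, put*
$$\Gamma=150\,\varepsilon^{-1}JB\ln(3n/\delta).$$
*With probability at least $1-\delta$, node $r$ outputs by step $(1+\varepsilon)T_r+\Gamma$, and all nodes output by step $2(1+\varepsilon)T+\Gamma$.*

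*Proof.* See Appendix A. ∎

### B. Lower Bounds

The leading term at $r$ is optimal on every network, up to the factor $1+\varepsilon$.

**Proposition 1.** *Under Assumptions 1 and 2, an algorithm that always outputs the exact $x^*$ has expected output time at least $T_r$ at node $r$, whatever its message length.*

*Proof.* Fix the delays, the random bits and a node $u$. By induction on time, the state of a node does not depend on $\rho_u$ before a flood started from $u$ at step $0$ would reach it. Changing $\rho_u$ changes $x^*$, so $r$ cannot output earlier. Take expectations and maximize over $u$. ∎

The next theorem shows that limited message length forces a further delay.

**Theorem 2.** *Fix $0<\kappa<1$, and let $n$ be sufficiently large. Suppose that $B\ge2$, $b\ge1$, $bB\le n^{1-\kappa}$ and $U\ge2n$. For each of the two delay types, there are a strongly connected $n$-node digraph, a node $r$, and a delay law common to all nodes, with the following properties. Implied constants depend only on $\kappa$.*

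1. *$D=\Theta(\log n)$ for persistent delays, and $D=\Theta(\log n/\log\log n)$ for fresh delays.*
2. *$T\le D+3B$. With unlimited message length, all nodes can output $x^*$ by step $D+O(B\log\log n)$ with probability at least $1-1/n$.*
3. *Every algorithm with $b$-bit messages has an input on which, with probability greater than $1/3$, node $r$ fails to output a number $\hat x$ with $|\hat x-x^*|<1$ by step $B\lfloor(D-2)/4\rfloor$.*

*Proof.* See Appendix B. ∎

**Remark 1.** Let $2n\le U\le n^{O(1)}$ and $n^\kappa\le b\le n^{1-\kappa}/B$. Taking $w=\lceil n^{\kappa/2}\rceil$ in Theorem 1 gives time $O(T+B\log n)$ with high probability on every network. If $B\to\infty$, the persistent instances of Theorem 2 have $T=o(B\log n)$. The bound therefore cannot be replaced by $O(T)+o(B\log n)$.

## V. Applications

### A. Task Scheduling and Model Aggregation

In the scheduling problem of [1], the target utilization is total demand divided by total capacity. In its learning problem, each global parameter is a mean weighted by dataset sizes. Both are ratios of two integer sums, and Algorithm 1 computes such sums exactly. The plan does not depend on the data, so it can be reused in every scheduling period or training round.

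### B. Comparison with Current Literature

Arrange $D\ge2$ layers of $B\ge2$ nodes in a ring, with all links from each layer to the next. The diameter is $D$. Let the delays be uniform on $\{1,\dots,B\}$, either fresh or persistent. The least weight in a layer has mean at most $\sum_{m=0}^{B-1}(1-m/B)^B<2$. Hence $T\le B+2D$.

Take $D=B=\sqrt n$ and $w=2$. Algorithm 1 finishes in $O(\sqrt n\log^2n)$ steps with high probability. The asynchronous algorithm of [1] makes its first stopping test at step $n$. Under persistent delays, a spanning tree chosen in advance also needs at least $n/2$ expected steps, because it contains a path of at least $D$ hops to its root.

On the digraphs of Theorem 2, in contrast, a wait of order $DB$ is necessary for every algorithm within the stated message length.

## VI. Conclusions and Future Directions

On known digraphs with independent stationary delays, an exact sum can be collected almost as fast as a single message can be flooded. For the polynomial message lengths of Remark 1, the worst-case additive cost is $\Theta(B\log n)$.

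Two gaps remain. For polylogarithmic messages, our bounds on this cost are $\Omega(B\log n)$ and $O(B\log^2n)$. For fresh delays, the lower bound loses a further factor of $\log\log n$. We have not treated nodes that must finish one job before starting another.

## Appendix A: Proof of Theorem 1

We prove three lemmas and then the theorem. Put
$$\eta=\frac\varepsilon6,\qquad \gamma=\frac{1+\eta}{1-\eta},\qquad \theta=\frac{\eta(1-\eta)}{6B}.$$
Then $\gamma\le7/5$, $\gamma^2\le1+\varepsilon$ and $1/\theta\le44B/\varepsilon$.

**Lemma 1.** *Give the nodes of any finite digraph independent weights in $[0,B]$. Let $z$ be reachable from $u$, and put $Z=d(u,z)$ and $\mu=\mathbb EZ$. Then*
$$\mathbb E\,e^{\theta Z}\le e^{\gamma\theta\mu},\qquad \mathbb E\,e^{-\gamma\theta Z}\le e^{-\theta\mu}.\tag{1}$$

The lemma also applies to $d_R$, by deleting the links that leave nodes outside $R$.

*Proof.* Rescale so that $B=1$. Run Dijkstra's algorithm from $u$ with a fixed rule for ties, examining a node's weight when it is settled. Let $S_i$ consist of the first $i$ settled nodes, and let $\mathcal F_i$ be the information examined so far. Let $F_i$ be the set of out-neighbors of $S_i$ outside $S_i$. Each $y\in F_i$ has the label
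$$a_i(y)=\min\{d(u,v)+X_v:\ v\in S_i,\ v\to y\}.$$
Initially $F_0=\{u\}$ and $a_0(u)=0$.

Let $\tau_i$ be the least label. Stop at the index $N<n$ at which $z$ is the next node to be settled. The numbers $\tau_i$ are nondecreasing from $0$ to $\tau_N=Z$. Every settled node has $d(u,v)\le\tau_i$, so all labels lie in $[\tau_i,\tau_i+1]$.

*Decomposing the martingale.* Put $L_i=\min_{y\in S_i\cup F_i}d(y,z)$. Every path from $S_i\cup F_i$ to $z$ has a final segment that starts in $F_i$ and avoids $S_i$. So $L_i$ is the least charge of such a segment, and it involves only unexamined weights. Splitting paths from $u$ in the same way gives
$$\tau_i+L_i\le Z\le\tau_i+L_i+1 .$$

For a fixed set $A$, let $W(A)=\mathbb E\min_{y\in A}d(y,z)$. The unexamined weights keep their original law, so
$$W_i:=\mathbb E[L_i\mid\mathcal F_i]=W(S_i\cup F_i).$$
The sets $S_i\cup F_i$ grow. Hence $W_i$ is nonincreasing from $W_0=\mu$ to $W_N=0$. The martingale $M_i=\mathbb E[Z\mid\mathcal F_i]$ therefore has the form
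$$M_i=\tau_i+W_i+Y_i,\qquad 0\le Y_i\le1,\qquad Y_0=Y_N=0 .$$
Changing one weight changes $Z$ by at most $1$, so $\Delta_i=M_i-M_{i-1}$ satisfies $|\Delta_i|\le1$.

*Bounding the squared increments.* The number $Y_{i-1}+\Delta_i$ lies in $[-1,2]$. It differs from $Y_i$ by at most $(\tau_i-\tau_{i-1})+(W_{i-1}-W_i)$. Thus
$$(Y_{i-1}+\Delta_i)^2-Y_i^2\le3\big[(\tau_i-\tau_{i-1})+(W_{i-1}-W_i)\big].$$
Summing over $i$ gives, in every realization,
$$\sum_{i=1}^N\big(\Delta_i^2+2Y_{i-1}\Delta_i\big)\le3(Z+\mu).\tag{2}$$

*Exponential moments.* For $|\xi|\le1/10$, put $\xi_i=\xi-4\xi^2Y_{i-1}$. This is $\mathcal F_{i-1}$-measurable, and $\xi_i^2\le2\xi^2$. Since $N$ is a bounded stopping time, $\prod_{i\le N}(1+\xi_i\Delta_i)$ has mean $1$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and then (2), its logarithm is at least
$$\xi(Z-\mu)-2\xi^2\sum_i\big(\Delta_i^2+2Y_{i-1}\Delta_i\big)\ \ge\ \xi(Z-\mu)-6\xi^2(Z+\mu).$$
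Taking $\xi=\eta/6$ and $\xi=-\eta/6$ gives the two inequalities in (1). ∎

**Lemma 2.** *There is a function $\psi:V\to[0,\gamma T_r]$ with $\psi(r)=0$ and the following property. Whenever $u\in R\subseteq V\setminus\{r\}$, some $z\notin R$ satisfies*
$$\mu_R(u,z)\le\psi(u)-\psi(z)+\frac{\ln n}{\theta}.\tag{3}$$

*Proof.* Define $\psi(u)=-\theta^{-1}\ln\mathbb E\,e^{-\gamma\theta d(u,r)}$. Jensen's inequality gives the stated range.

For $z\notin R$, consider pairs of paths $(P,P')$ with disjoint sets of charged nodes, where $P$ goes from $u$ to $z$ with charged nodes in $R$, and $P'$ goes from $z$ to $r$. Let $Z_z$ be the least total charge of such a pair. Splitting a shortest path from $u$ to $r$ at its first node outside $R$ shows that
$$e^{-\gamma\theta d(u,r)}\le\sum_{z\notin R}e^{-\gamma\theta Z_z}.$$

Let $X'$ be an independent copy of the weights. One node $v$ at a time, change the rule so that $P'$ is charged $X'_v$ in place of $X_v$. Condition on all other weights. No pair is charged for $v$ twice, so the minimum changes from
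$$\min(a+X_v,\ a'+X_v,\ a'')\quad\text{to}\quad\min(a+X_v,\ a'+X'_v,\ a''),$$
where $a,a',a''$ are constants, possibly infinite. In the second expression, discard the term containing the larger of $a,a'$. This cannot decrease the expression, and the result has the law of the first. So each change makes the minimum stochastically no larger.

After all changes, the minimum is at least $d_R(u,z)$ plus an independent copy of $d(z,r)$. Lemma 1 now gives
$$e^{-\theta\psi(u)}\le\sum_{z\notin R}\mathbb E\big[e^{-\gamma\theta d_R(u,z)}\big]e^{-\theta\psi(z)}\le\sum_{z\notin R}e^{-\theta(\mu_R(u,z)+\psi(z))},$$
where unreachable nodes contribute zero. Some term is at least $1/n$ times the left side, which is (3). ∎

To build the list of $u$, start with $R=\{u\}$. Append a node $z$ given by Lemma 2, add it to $R$, and repeat until $r$ is appended. Every entry then satisfies (3), with $R$ the set of its predecessors. For the first entry this holds because $\mu_\emptyset(u,u)=0$.

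**Lemma 3.** *Given $K\le n-1$ lists of distinct nodes, each ending at $r$, one can choose a stop on each list so that there are at most $K/w$ distinct stops other than $r$, and each node lies in at most $2w\log_2n$ regions.*

*Proof.* Give each node price $1$. Suppose that $K'$ lists still lack a stop and that the total price is $\Phi$. Put $\beta=w\Phi/K'$, and proceed as follows.

- If the entries before $r$ on some remaining list have total price at most $\beta$, stop that list at $r$.
- Otherwise, take from each remaining list the shortest initial segment of price greater than $\beta$. These prices sum to more than $w\Phi$, so some node lies in more than $w$ segments. Stop $w$ of those lists at that node.

In both cases we have stopped $j\in\{1,w\}$ lists, and each new region has price at most $\beta$. If $v$ lies in $c_v$ of the new regions, multiply its price by $1+c_v/w$. The total price grows by a factor of at most
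$$1+\frac j{K'}\le\frac{K'+1}{K'-j+1}.$$
These factors telescope, so the final total is at most $n(K+1)\le n^2$.

Since $1+x\ge2^x$ on $[0,1]$, a node lying in $c$ regions has final price at least $2^{c/w}$. Hence $c\le2w\log_2n$. Every stop other than $r$ serves at least $w$ lists. ∎

*Proof of Theorem 1.* Apply Lemma 3 in each phase. Then $|A_{J+1}|\le(n-1)/w^J<1$, so there are at most $J$ phases and at most $2n$ items.

By (3), each item has a path to its stop through its region, so it arrives in every realization. It is added exactly once, because copies carry the same label. Thus $r$ obtains both sums exactly, and the final flood makes every node output and halt. A node forwards at most $2wJ\log_2n$ items, each of $O(\log(nU))$ bits. This gives the message bound.

For the running time, let $s=\ln(3n/\delta)$. Give an item with source $u$, region $R$ and stop $z$ the time allowance $\lfloor\gamma\mu_R(u,z)+s/\theta\rfloor$. Its *nominal start* is $0$ in phase $1$. In later phases, it is the largest value of nominal start plus allowance among the items added to form it. These times are deterministic.

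By (1) and Markov's inequality, a flood begun at its nominal start exceeds its allowance with probability at most $e^{-s}$. Suppose that none does. Earlier starts never cause later arrivals, so by induction on the phase every actual item meets its nominal schedule.

Along a chain of items ending at $r$, the values of $\psi$ in (3) telescope. The allowances on the chain therefore sum to at most
$$\gamma\Big(\gamma T_r+\frac{J\ln n}\theta\Big)+\frac{Js}\theta\le(1+\varepsilon)T_r+\frac{2.4\,Js}{\theta}.$$
Treat the final flood in the same way. It reaches any given node within a further $\gamma T+s/\theta$ steps, except with probability $e^{-s}$. The total failure probability is at most $3ne^{-s}=\delta$, and $3.4\,Js/\theta\le\Gamma$. ∎

**Remark 2.** Given samples of the $X_v$, a plan can be computed in polynomial time with high probability, at a cost of at most $5JB$ further steps.

Estimate each required finite $\mu_R(u,z)$ to within $B$. By Hoeffding's inequality, $O(n^2\log n)$ shortest-path computations suffice for each estimate. Start with $\hat\psi=0$. Build the lists by testing (3) with these estimates, with $\hat\psi$ in place of $\psi$, and with extra slack $2B$. If the list of $u$ cannot be extended, raise $\hat\psi(u)$ by $B$ and restart all lists.

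While $\hat\psi\le\psi$, Lemma 2 shows that such a failure implies $\hat\psi(u)+B<\psi(u)$. So $\hat\psi\le\psi$ is preserved, and there are at most $2n^2$ restarts. The final lists satisfy (3) for $\hat\psi$ with extra slack $3B$, which adds at most $3\gamma JB\le5JB$ steps.

## Appendix B: Proof of Theorem 2

We describe the network, prove a correlation bound, and then prove the theorem.

**The network.** In the persistent case, each delay is $B$ with probability $1/4$ and is $1$ otherwise, and we set $g=2$. In the fresh case, each delay is $1$ with probability $1/B$ and is $B$ otherwise, and we set $g=h$. In each case, $h$ is the largest integer with $q:=g^h\le n^{\kappa/4}$.

Take a node $r$ and $q$ *collectors*. Add as many complete $g$-ary out-trees of depth $h$ as fit within $n$ nodes, identifying the leaves of each tree, from left to right, with the collectors. The trees are otherwise disjoint. Their roots are called *sources*. For large $n$, their number $K$ is at least $n/(2q)$.

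Every collector and every leftover node has a link to $r$. Node $r$ has a link to every other node. The diameter is $D=h+2$, which proves part 1.

Let $y_{i,c}$ be the tuple of delay sequences of the $h$ charged nodes on the tree path from source $i$ to collector $c$. All these tuples have the same law, on a space $\mathcal Y$. Let $\sigma_1,\dots,\sigma_K$ be independent uniform signs, independent of the delays.

**Lemma 4.** *Let $\Lambda\subseteq\mathcal Y$ have probability at least $1/2$. Suppose that each of the functions $f_1,\dots,f_q:(\mathcal Y\times\{\pm1\})^K\to[0,1]$ is unchanged by flipping the $i$th sign whenever the $i$th tuple lies in $\Lambda$. Then*
$$\Big|\mathbb E\Big[\prod_{i=1}^K\sigma_i\prod_{c=1}^qf_c\big((y_{i,c},\sigma_i)_{i\le K}\big)\Big]\Big|\le e^{-K/(8q)}.$$

*Proof.* In each tree, the path to collector $c+1$ shares an initial segment with the path to $c$. Its remaining nodes lie on no earlier path. So $(y_{i,c},\sigma_i)_{c=1}^q$ is a Markov chain, each step of which keeps the sign and some initial coordinates and resamples the rest. Its transition operator $P_c$ on $\mathcal H=L^2(\mathcal Y\times\{\pm1\})$ is a conditional expectation, hence an orthogonal projection.

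Let $Q_c$ be multiplication by $f_c$ on $\mathcal H^{\otimes K}$, so that $\|Q_c\|\le1$. Put $\chi(y,\sigma)=\sigma$. The expectation in the lemma equals
$$\big\langle\chi^{\otimes K},\ Q_1P_1^{\otimes K}Q_2\cdots P_{q-1}^{\otimes K}Q_q\,\mathbf 1\big\rangle.\tag{4}$$

Define $A$ on $\mathcal H$ by $(A\varphi)(y,\sigma)=1_\Lambda(y)\varphi(y,-\sigma)$. It is self-adjoint and has norm at most $1$. By hypothesis, $A$ acting on any one tensor factor commutes with every $Q_c$. Put $a=1/(4q)$ and $G=e^{aA}$. Then $G^{\otimes K}$ also commutes with every $Q_c$. Conjugating all operators in (4) by $G^{\otimes K}$ bounds its absolute value by
$$\Big(\|G\chi\|\,\|G^{-1}\mathbf 1\|\prod_{c<q}\|G^{-1}P_cG\|\Big)^K.\tag{5}$$

We have $G\chi=e^{-a1_\Lambda}\chi$ and $G^{-1}\mathbf 1=e^{-a1_\Lambda}$. Therefore
$$\|G\chi\|\,\|G^{-1}\mathbf 1\|\le\frac{1+e^{-2a}}2\le e^{-a+a^2/2}.$$

The remaining factors are bounded by a form of Kantorovich's inequality. Put $C=\cosh 2a$, so that $G^2+G^{-2}\preceq2CI$. For an orthogonal projection $P$, put $H=GPG$. Then
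$$(G^{-1}PG)^*(G^{-1}PG)=GPG^{-2}PG\preceq2CH-H^2\preceq C^2I .$$
Hence $\|G^{-1}PG\|\le C\le e^{2a^2}$. So (5) is at most $e^{K(-a+2qa^2)}=e^{-K/(8q)}$. ∎

*Proof of Theorem 2, part 2.* Collectors, leftover nodes and $r$ reach all nodes within $2B$ steps. Let $u$ be any other node.

In the persistent case, let $N_u$ be the least number of charged nodes of delay $B$ on a tree path from $u$ to a collector. Induction on the height gives $\Pr(N_u\ge1)\le1/3$, because $\frac14+\frac34\cdot\frac19=\frac13$. If $N_u>j$, then each of the $2^j$ descendants $v$ that are $j$ levels below $u$ has $N_v\ge1$. These events are independent, so
$$\Pr(N_u>j)\le3^{-2^j},\qquad \mathbb EN_u<1 .$$
The flood from $u$ reaches all nodes within $h+(N_u+2)B$ steps. This has mean at most $h+3B$. It is $h+O(B\log\log n)$ except with probability $n^{-2}$.

In the fresh case, $\Pr(X_v>m)=(1-1/B)^m$ for integers $0\le m<B$. Descend from $u$, always choosing the child of least weight. The chosen weights are independent, and each is stochastically at most $1+(B/h)E$, where $E$ is a unit exponential variable. Including the weights of $u$ and $r$, the time to reach all nodes is stochastically at most
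$$2B+h+\frac Bh(E_1+\dots+E_h).$$
Its mean is $h+3B$. Since $\mathbb E\,e^{(E_1+\dots+E_h)/2}=2^h$, the sum of exponentials exceeds $2h+4\ln n$ with probability at most $n^{-2}$. Also $(\ln n)/h=O(\log\log n)$.

Thus $T\le D+3B$ in both cases. With unlimited message length, all inputs can be flooded at once, and a union bound over $u$ completes part 2.

*Proof of Theorem 2, part 3.* Put $t=B\lfloor h/4\rfloor$. Let all $\alpha_v=1$. Source $i$ has $\rho_i=n(1-\sigma_i)$, and every other node has $\rho_v=0$. Then $x^*$ is twice the number of negative signs. An estimate with error less than $1$ determines $\prod_i\sigma_i$.

Let $\Lambda$ be the set of tuples for which a flood along the corresponding path, started at step $0$, arrives no earlier than step $t$. Under both delay laws, $\Pr(X_v=B)\ge1/4$. A binomial variable with parameters $h$ and $1/4$ is at least $\lfloor h/4\rfloor$ with probability at least $1/2$. Hence $\Pr(\Lambda)\ge1/2$.

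Fix the algorithm's random bits and the delays of $r$, the collectors and the leftover nodes. The *transcript* records the messages, or silences, that the collectors form before step $t$. There are at most $2^{qt(b+1)}$ transcripts. The transcript determines everything that $r$ does through step $t$. In particular, it determines a guess for $\prod_i\sigma_i$, which we take to be $+1$ if $r$ has no usable output.

Fix a transcript $\Pi$, and make $r$ send the messages that it would send under $\Pi$. Let $f_c$ indicate that collector $c$ then produces its part of $\Pi$. By induction on time, the actual transcript is $\Pi$ exactly when $\prod_cf_c=1$.

An internal tree node hears only from $r$ and from its parent, if it has one. Since the messages of $r$ are fixed, $f_c$ is a function of $(y_{i,c},\sigma_i)_{i\le K}$. If $y_{i,c}\in\Lambda$, the sign $\sigma_i$ cannot affect collector $c$ before step $t$. So Lemma 4 applies.

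Summing over transcripts, the correlation between the guess and $\prod_i\sigma_i$ is at most
$$2^{qt(b+1)}e^{-K/(8q)}\le\exp\Big(h\,n^{1-3\kappa/4}-\frac{n^{1-\kappa/2}}{16}\Big)=o(1).$$
This bound is uniform over the random bits and delays that were fixed. The success probability, averaged over the inputs, is therefore at most $1/2+o(1)$. For large $n$, some input has success probability less than $2/3$. ∎
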